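# Outcome Leakage in Cross-Fitted Calibration: Sharp Limits on Folds, Constraints and Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized entropy calibration brings machine learning into missing-data inference by balancing cross-fitted predictions. Under a correct propensity score, consistent predictions are held to suffice, with no rate. We determine how far this guarantee extends when the number $K$ of folds and the number $q$ of other balanced functions grow with the sample size $N$. We treat the mean of a bounded outcome, with a known propensity score bounded away from zero, bounded leverage, and $q^2K\log K=o(N)$.

Calibration depends on the predictions only through a linear span, and this span can reveal the outcomes of the held-out fold. For predictions with root-mean-square error at most $\epsilon\to0$, we prove that the estimator is efficient for every law and every learner if and only if $\epsilon^2qK\to0$ and $qK=o(\sqrt N)$. If the regression function stays at a fixed positive distance from the span of the other balanced functions, the necessary and sufficient condition is instead $\epsilon^2(q+K)\to0$. These thresholds are the same for squared loss, exponential tilting, empirical likelihood and Hellinger distance.

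For standard learners that are linear in the balanced functions, with $q$ fixed and $K\to\infty$, we find the exact constant in a bias of order $K/N$. Adding a small, suitably scaled independent noise to the predictions restores efficiency under the weaker condition $\epsilon^2(q+K)\to0$.

*Keywords:* Calibration; Cross-fitting; Generalized entropy; Lower bounds; Missing at random.

## 1. Introduction

A prediction of a missing outcome can enter an estimator in two ways. Augmented inverse-probability weighting (AIPW) subtracts it from the outcome and adds back its average (Robins, Rotnitzky and Zhao, 1994). Calibration chooses weights under which the complete cases reproduce that average (Deville and Särndal, 1992; Wu and Sitter, 2001). For AIPW, cross-fitting is the standard protection against overfitting (Chernozhukov et al., 2018). It is increasingly used for calibration and regression adjustment as well (Guo et al., 2021; Lee and Kim, 2026; van der Laan and van der Laan, 2026).

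Pervin, Wang and Kim (2026), building on Kwon, Kim and Qiu (2025), propose calibration as a general substitute for augmentation. They pool the out-of-fold predictions into a balancing constraint and add a debiasing constraint built from the propensity score. Their Remark 2 states that, when the propensity model is correct, the predictor needs only to be consistent. Their theory assumes non-collinear calibration functions, and they leave high-dimensional calibration open.

We show that cross-fitting protects calibration much less than it protects AIPW. The weights do not change if the predictions are rescaled, or if a balanced function is added to all of them. Now a sum over the training folds equals the sum over the whole sample minus the sum over the held-out fold. Calibration can discard the first term and magnify the second. A single cross-fitted constraint can therefore carry about $qK$ statistics of the held-out data.

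The underlying observation has precedents. Prokhorenkova et al. (2018) noted that leave-one-out target averages reveal a unit's own label. Höfling and Tibshirani (2008) found that tests on a cross-validated regressor can be biased. The closest asymptotic results concern estimators that use the predictions directly. Velez (2024) showed, for first stages with a suitable stochastic expansion, that averaging fold-specific estimators can incur bias when $K\asymp\sqrt N$, whereas pooling the folds avoids it. Fava (2026) gives a cross-fitting central limit theorem that allows a growing number of folds. Structure-agnostic lower bounds (Balakrishnan, Kennedy and Wasserman, 2023) draw their force from an unknown propensity score. In our examples the folds are pooled and the propensity score is known. We know of no earlier matching bounds for cross-fitted calibration in terms of $K$, $q$ and the prediction error.

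We obtain three results, for a bounded outcome and under the conditions in Section 4. First, we give matching upper and lower bounds on the worst-case distance from the efficient estimator. These confirm the no-rate guarantee for bounded $q$ and $K$, even without non-collinearity, and show that it fails as soon as either diverges. Second, we compute the leakage bias of ordinary linear learners. Third, we remove the damage caused by collinearity through a simple randomization.

Section 2 fixes notation, and Section 3 describes the leakage mechanism. Section 4 states the bounds. Section 5 gives the repair, Section 6 gives examples, and Section 7 concludes. Proofs are in the Supplementary Material that follows the main text.

## 2. Basic Setup

Let $(O_i,Y_i,\delta_i)$, $i=1,\dots,N$, be independent and identically distributed, with $Y_i$ observed when $\delta_i=1$ and $\delta\perp Y\mid O$. The target is $\theta_0=E(Y)$. The propensity score $\pi(O)=P(\delta=1\mid O)$ is known. Write
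$$
d=1/\pi,\qquad m(O)=E(Y\mid O),\qquad e=Y-m(O),\qquad a=1-\delta d .
$$
Let $\mathbb P_N$ denote the sample average and $\|\cdot\|$ the $L^2$ norm under the law of $O$.

The sample is split, independently of the data, into $K\ge2$ folds $I_1,\dots,I_K$ of size $n=N/K$. A *learner* is any measurable rule that produces, for each $k$, a function $\hat m^{(k)}$ from the observed data outside $I_k$. We identify a family of functions $v=(v^{(k)})$ with the vector $v_i=v^{(k)}(O_i)$, $i\in I_k$.

Let $G$ be a strictly convex entropy and $g=G'$. Let $\mathcal X$ be a nonrandom space of functions of $O$, of dimension at most $q$, that contains $1$ and $g(d)$. The calibration weights minimize $\sum_i\delta_iG(\omega_i)$ subject to
$$
\mathbb P_N(\delta\omega-1)s=0\qquad\text{for all } s\in\mathcal S=\mathcal X+\operatorname{span}\{\hat m\}. \tag{1}
$$
The estimator is $\hat\theta=\mathbb P_N\delta\omega Y$. With $\mathcal X=\operatorname{span}\{1,g(d)\}$, these are the constraints of Pervin, Wang and Kim (2026, Section 6.1). A larger $\mathcal X$ balances covariates as well.

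The benchmark is the oracle AIPW estimator, which attains the semiparametric bound. Put
$$
R=\hat\theta-\mathbb P_N(m+\delta de)=\mathbb P_N(\delta\omega-1)m+\mathbb P_N\delta(\omega-d)e . \tag{2}
$$
We call $\hat\theta$ *efficient* if $R=o_p(N^{-1/2})$. The *separation* $\tau$ and the *prediction error bound* $\epsilon>0$ are given by
$$
\tau=\inf_{x\in\mathcal X}\|m-x\|,\qquad \max_k\|\hat m^{(k)}-m\|\le\epsilon\quad\text{almost surely}. \tag{3}
$$
Non-collinearity means that $\tau$ stays positive. The case $\tau=0$ is also natural, since it occurs whenever the outcome regression is linear in the balanced covariates.

For cross-fitted AIPW, the analogue of $R$ is $\mathbb P_Na(\hat m-m)$. Conditioning on the training data of each fold gives
$$
\mathbb P_Na(\hat m-m)=O_p\big(\epsilon\sqrt{K/N}\big) \tag{4}
$$
when $\pi$ is bounded away from zero. Thus AIPW needs no rate when $K$ is bounded. For any $K$, sufficiently accurate predictions make it efficient.

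## 3. Proposed Construction

Constraint (1) involves $\hat m$ only through $\mathcal S$. The next identity shows that out-of-fold predictions can generate the same space as in-fold fits.

**Lemma 3.1 (Leakage).** *Let $b_0$ be a fixed function and let $\eta\neq0$. For each $k$, let $b^{(k)}\in\mathcal X$ be computed in any way from the observed data of fold $k$, outcomes included. Then*
$$
\hat m^{(k)}=\eta\Big(b_0-\sum_{l\ne k}b^{(l)}\Big)
$$
*is a cross-fitted learner, and it gives the same weights as calibration on the in-fold functions $b_0+b^{(k)}$.*

Indeed, $\hat m^{(k)}/\eta$ and $b_0+b^{(k)}$ differ by $\sum_lb^{(l)}$, which is one element of $\mathcal X$ common to all folds.

The scale $\eta$ is arbitrary. If $m=0$, the learner can be as accurate as we please without changing the weights. Our main example lets $b^{(k)}$ mark those parts of fold $k$ in which respondents are scarce and residuals are positive. Calibration increases the weights there, and so increases the weight of positive residuals.

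## 4. Large-sample properties

A *configuration* consists of a law, a space $\mathcal X$ and a learner. It may change with $N$, as may $q$, $K$, $\tau$ and $\epsilon$. The entropy and the constants $\pi_0\in(0,1/2]$ and $C_0\ge2$ are fixed.

1. **Boundedness.** $\pi(O)\ge\pi_0$ and $|Y|\le C_0$.
2. **Entropy.** $G$ is three times continuously differentiable with $G''>0$, either on $\mathbb R$, or on $(0,\infty)$ with $g(0+)=-\infty$.
3. **Leverage.** Almost surely, $\sup_o v(o)^2\le C_0q\|v\|^2$ for all $k$ and all $v\in\mathcal V_k=\operatorname{span}\{\mathcal X,m,\hat m^{(k)}\}$.
4. **Growth.** $q^2K\log K=o(N)$.

Assumption 2 covers all four entropies tabulated by Pervin, Wang and Kim (2026). Assumption 3 is the usual condition of series estimation. It concerns a space rather than a basis, so it does not restrict collinearity. Assumption 4 allows $q=o(\sqrt N)$ for bounded $K$, and $K=o(N/\log N)$ for bounded $q$.

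Define
$$
\Delta=\begin{cases}
\epsilon\sqrt{\dfrac{q+K}{N}}+\dfrac{\epsilon^2K}{\tau^2N}, & \epsilon\le\tau/2,\\[3mm]
\tau\sqrt{\dfrac{qK}{N}}+\dfrac{qK}{N}, & \epsilon>\tau .
\end{cases} \tag{5}
$$

### 4.1 Upper bounds

**Theorem 4.1 (Every learner).** *Under Assumptions 1–4, the weights exist with probability tending to one, and*
$$
R=O_p\Big\{\min(\epsilon,\tau)\sqrt{qK/N}+qK/N\Big\}.
$$
*If $\epsilon\le\tau/2$, then also $R=O_p(\Delta)+o_p(N^{-1/2})$.*

No stability of the learner is assumed. It is enough that the bound in (3) and Assumption 3 hold with probability tending to one, because an offending $\hat m^{(k)}$ can be replaced by $m$ in the proof.

### 4.2 Matching lower bounds

**Theorem 4.2 (Sharpness).** *Let $q$, $K$, $\tau\in[0,1]$ and $\epsilon>0$ be sequences that satisfy Assumption 4 and lie in one of the two cases of (5). Suppose that $q+K\to\infty$ and $\liminf\sqrt N\Delta>0$. There are configurations satisfying (3) and Assumptions 1 and 3 such that, for every entropy satisfying Assumption 2,*
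$$
\liminf_{N\to\infty}P(R\ge c\Delta)\ge\tfrac12 ,
$$
*where $c>0$ is an absolute constant. When $\epsilon>\tau$, the probability tends to one.*

In these configurations $\pi\equiv1/2$, and the predictions are within $\epsilon$ of $m$ in the supremum norm. The learner uses only the complete cases of the training folds, with their fold labels. Estimating the constant propensity score leaves the weights unchanged.

**Corollary 1 (Exact conditions for efficiency).** *Let $\epsilon\to0$, and let Assumptions 2 and 4 hold. Consider sequences of configurations satisfying (3) and Assumptions 1 and 3.*

*(a) Fix $\tau\in(0,1]$. The estimator is efficient for all such sequences with separation $\tau$ if and only if $\epsilon^2(q+K)\to0$.*

*(b) It is efficient for all such sequences, whatever their separation, if and only if $\epsilon^2qK\to0$ and $qK=o(\sqrt N)$.*

Under fixed separation, folds and constraints add. The contribution $\epsilon\sqrt{K/N}$ already appears in (4), and $\epsilon\sqrt{q/N}$ has the familiar form of a product of two nuisance errors. Once the prediction error may exceed the separation, folds and constraints multiply, and $\epsilon$ disappears from (5).

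Two cases show the contrast with AIPW, which is efficient in both by (4). With $K=2$, $q\asymp N^{1/3}$, $\tau=1$ and $\epsilon=N^{-1/10}$, calibration can have error of order $N^{-13/30}$. With $q=1$, $K\asymp N^{3/4}$, $\tau=0$ and $\epsilon=\exp(-N)$, it can have error of order $N^{-1/4}$.

### 4.3 Exact bias of standard learners

The learners in Theorem 4.2 are adversarial, but the term $K/N$ also occurs for ordinary ones. Let $x$ be a vector of functions in $\mathcal X$, and consider
$$
\hat m^{(k)}=x^\top\hat\beta_{-k},\qquad \hat\beta_{-k}=\Big(\sum_{i\notin I_k}H_i\Big)^{-1}\sum_{i\notin I_k}U_i . \tag{6}
$$
Here the matrix $H_i$ and the vector $U_i$ are fixed bounded functions of the observed data of unit $i$, and $EH$ is nonsingular. This includes least squares on the complete cases, weighted least squares, and ridge regression with a fixed penalty per observation. Put
$$
\beta=(EH)^{-1}EU,\qquad \psi=(EH)^{-1}(U-H\beta),\qquad w=x^\top\operatorname{Var}(\psi)\,x .
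$$
Let $f=g^{-1}$, $\dot f=f'\{g(d)\}$ and $\ddot f=f''\{g(d)\}$. Write $Y=x^*+r$, where $x^*\in\mathcal X$ and $E(\delta\dot f\,rs)=0$ for all $s\in\mathcal X$. Finally, set
$$
\kappa_1=E(a\,x^\top\psi),\quad \kappa_2=E(\delta\dot f\,r\,x^\top\psi),\quad \kappa_3=E(\delta\dot f\,w),\quad \kappa_4=E(\delta\ddot f\,rw).
$$

**Theorem 4.3 (Leakage bias).** *Fix the law and a finite-dimensional space $\mathcal X$ of bounded functions. Let Assumptions 1 and 2 hold, with $\kappa_3>0$, $K\to\infty$ and $K\log K=o(N)$. For the learner (6), whether or not it is consistent for $m$,*
$$
\hat\theta=\mathbb P_N(x^*+\delta dr)+\frac KN\{\kappa+o_p(1)\},\qquad 
\kappa=\frac{\kappa_1\kappa_2}{\kappa_3}+\frac{\kappa_1^2\kappa_4}{2\kappa_3^2}.
$$

The first term is a sample average with mean $\theta_0$. When $\kappa\ne0$, the limit law is shifted if $K/\sqrt N$ has a positive limit, and root-$N$ consistency is lost if $K/\sqrt N\to\infty$. The full-sample fit lies in $\mathcal X$ and would be a redundant constraint. This bias is therefore created by cross-fitting itself.

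## 5. Restoring Efficiency

Corollary 1 suggests creating separation artificially. Draw independent fair signs $\zeta_i$, independent of the data, and balance $\hat m_i+\eta\zeta_i$ in place of $\hat m_i$. The added noise prevents calibration from magnifying small differences between folds.

**Theorem 5.1 (Perturbed predictions).** *Let Assumptions 1–4 hold, and let $\eta=\max(2\epsilon,N^{-1/4})$. If $\epsilon^2(q+K)\to0$, then the estimator with perturbed predictions is efficient, whatever the separation $\tau$.*

The perturbation replaces the conditions of Corollary 1(b) by that of Corollary 1(a). It requires a known bound $\epsilon$ on the prediction error.

## 6. Illustrative Examples

### 6.1 Selection bias returns despite the debiasing constraint

Take $\mathcal X=\operatorname{span}\{1,g(d)\}$, and predict by the mean outcome of the training respondents. Let $p=E\delta$ and $\mu_1=E(Y\mid\delta=1)$, and suppose that $\operatorname{Var}(Y\mid\delta=1)>0$. Then $\psi=\delta(Y-\mu_1)/p$, so
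$$
\kappa_1=(\mu_1-\theta_0)/p,\qquad \kappa_2=E(\delta\dot f r^2)/p,\qquad w=\operatorname{Var}(Y\mid\delta=1)/p .
$$
Squared loss has $\ddot f=0$, and exponential tilting has $\ddot f=\dot f$. In both cases $\kappa_4=0$, and
$$
\kappa=(\mu_1-\theta_0)\,\frac{E(\delta\dot f r^2)}{p\,E(\delta\dot f)\operatorname{Var}(Y\mid\delta=1)} .
$$
A fraction of order $K/N$ of the selection bias is put back.

With leave-one-out prediction, all of it is put back. Suppose there are $n_1\ge2$ respondents, with mean $\bar Y_1$. Then
$$
\hat m_i=\bar Y_1-\frac{\delta_i(Y_i-\bar Y_1)}{n_1-1},\qquad \mathbb P_N\hat m=\bar Y_1 .
$$
Any weights that balance $1$ and $\hat m$ therefore satisfy $\mathbb P_N\delta\omega(Y-\bar Y_1)=0$. Whenever the weights exist, $\hat\theta$ equals the unweighted complete-case mean exactly, for every entropy and every propensity model.

### 6.2 Both working models correct

Let $\pi\equiv1/2$, $m\equiv\mu\neq0$ and $\operatorname{Var}(Y)=\sigma^2>0$, and let $\mathcal X$ consist of the constants. Predict by the Horvitz–Thompson mean of the training folds, so that $H=1$ and $U=2\delta Y$. Then
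$$
\kappa_1=-\mu,\qquad \kappa_2=\dot f\sigma^2,\qquad \kappa_3=\dot f(2\sigma^2+\mu^2)/2,\qquad\kappa_4=0 .
$$
For every entropy in Assumption 2,
$$
\kappa=-\frac{2\mu\sigma^2}{2\sigma^2+\mu^2}.
$$
This learner is root-$N$ consistent, and AIPW is efficient throughout the range of Theorem 4.3. Within that range, calibration is efficient only when $K=o(\sqrt N)$.

## 7. Conclusion

Excluding a fold from its own prediction does not exclude it from the calibration space. Under Assumptions 1–4, the no-rate guarantee holds exactly when $q$ and $K$ stay bounded. Without separation, no positive bound on the prediction error removes the requirement $qK=o(\sqrt N)$. Changing the entropy does not move these thresholds, whereas perturbing the predictions does.

The analysis has limits. It concerns a mean, and the upper bounds use a known propensity score. When both $q$ and $K$ diverge, we have not determined the transition between the two rates in the window $\tau/2<\epsilon\le\tau$. The first bound of Theorem 4.1 covers this window, so Corollary 1 is unaffected.

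## Supplementary Material

Throughout, $c$ and $C$ are positive constants that may change from line to line. The abbreviation w.h.p. means with probability tending to one.

### A. Proof of Theorem 4.1

**Step 1: concentration within folds.** Let $\varphi_k$ be the vector of an orthonormal basis of $\mathcal V_k$. It is fixed given the data outside $I_k$, and Assumption 3 gives $|\varphi_k|^2\le C_0q$. The variables $a$ and $\delta\dot fe$ are bounded and have conditional mean zero given $O$. Hence
$$
T_k=\sum_{h\in\{a,\,\delta\dot fe\}}\Big|\frac1n\sum_{i\in I_k}h_i\varphi_k(O_i)\Big|
\qquad\text{satisfies}\qquad ET_k^2\le Cq/n .
$$

By the bounded-differences inequality (McDiarmid, 1989), the average of $n$ independent centred vectors of Euclidean norm at most $B$ has norm exceeding $B(1+y)/\sqrt n$ with probability at most $\exp(-y^2/2)$. Apply this conditionally in each fold, take a union bound, and use Assumption 4:
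$$
\sqrt q\max_kT_k=O_p\big(q\sqrt{(\log K)/n}\big)=o_p(1). \tag{7}
$$
The same argument applies to the centred versions of $\varphi_k\varphi_k^\top$ and $\delta\varphi_k\varphi_k^\top$, whose Frobenius norms are at most $2C_0q$. Thus w.h.p., for all $k$ and all $v\in\mathcal V_k$,
$$
\frac{\pi_0}2\|v\|^2\le\frac1n\sum_{I_k}\delta_iv(O_i)^2\le\frac1n\sum_{I_k}v(O_i)^2\le2\|v\|^2 . \tag{8}
$$

**Step 2: existence and form of the weights.** By (8), there is $y^{(k)}\in\mathcal V_k$ with $\sum_{I_k}\delta y^{(k)}\varphi_k=\sum_{I_k}a\varphi_k$. It satisfies $\sup|y^{(k)}|\le C\sqrt q\,T_k$. The weights $d_i+y_i$ balance $\mathcal V_k$ within each fold, so they satisfy (1). By (7), they are positive w.h.p.

Since $g(d)\in\mathcal X$, the objective differs by a constant on the feasible set from
$$
\sum_i\delta_i\{G(\omega_i)-G(d_i)-g(d_i)(\omega_i-d_i)\}.
$$
Each respondent's summand is nonnegative and tends to infinity as $|\omega_i|\to\infty$. A minimizer therefore exists on the closure of the feasible set, with $G$ extended by its limit at zero where needed. When the domain is $(0,\infty)$, the condition $g(0+)=-\infty$ excludes a zero weight, because a small move towards $d+y$ would reduce the objective. The Lagrange conditions now give, for respondents,
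$$
\omega_i=f\{g(d_i)+v_i\}\qquad\text{for some }v\in\mathcal S .
$$

Put $j_i=(\omega_i-d_i)v_i\ge0$. Then
$$
j_i\ge\frac{c\,v_i^2}{1+|v_i|},\qquad |\omega_i-d_i-\dot f_iv_i|\le Cj_i,\qquad|\omega_i-d_i|\le C(\sqrt{j_i}+j_i). \tag{9}
$$
To see this, note that $d_i\in[1,1/\pi_0]$. For $|v_i|$ below a small constant, (9) follows from Taylor's theorem. Otherwise monotonicity gives $|\omega_i-d_i|\ge c$, and so $j_i\ge c\max(|v_i|,|\omega_i-d_i|)$.

**Step 3: size of the adjustment.** Define
$$
J=\mathbb P_N\delta j,\qquad \rho_k=\|v^{(k)}\|,\qquad \ell(\rho)=\frac{\rho^2}{1+\sqrt q\,\rho},\qquad Q=\frac1K\sum_kT_k\rho_k .
$$
Taking $s=v$ in (1) gives $J=\mathbb P_Nav$. By Assumption 3, (8) and (9), there is a constant $c_1>0$ such that
$$
\frac{c_1}K\sum_k\ell(\rho_k)\le J\le Q,\qquad|\mathbb P_N\delta\dot fev|\le Q. \tag{10}
$$

If $\sqrt q\,\rho_k\le1$, then $\rho_k^2\le2\ell(\rho_k)$, so $T_k\rho_k\le c_1\ell(\rho_k)/2+T_k^2/c_1$. Otherwise $\rho_k\le2\sqrt q\,\ell(\rho_k)$, and (7) gives $T_k\rho_k\le c_1\ell(\rho_k)/2$ for all such $k$ w.h.p. Averaging over $k$ yields $Q\le Q/2+(c_1K)^{-1}\sum_kT_k^2$. Therefore
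$$
J\le Q=O_p(qK/N),\qquad qJ=o_p(1). \tag{11}
$$

**Step 4: the remainder.** Suppose that $u^{(k)}\in\mathcal V_k$ and $\|u^{(k)}\|\le b$ for all $k$, and that $m-u\in\mathcal S$. By (1),
$$
\mathbb P_N(\delta\omega-1)m=-\mathbb P_Nau+\mathbb P_N\delta(\omega-d)u .
$$
By (8), (9) and Assumption 3, the last term is at most $Cb(\sqrt J+\sqrt q\,J)$ in absolute value. Since $e$ is bounded and $qJ=o_p(1)$, equations (2) and (9) give, w.h.p.,
$$
|R|\le|\mathbb P_Nau|+Cb\sqrt J+|\mathbb P_N\delta\dot fev|+CJ. \tag{12}
$$

We may take $u=m-\hat m$ with $b=\epsilon$. We may also take $u$ to be $m$ minus its projection on $\mathcal X$, with $b=\tau$. In either case $u^{(k)}$ is determined outside $I_k$, so $E|\mathbb P_Nau|\le Cb/\sqrt n$. The first assertion follows from (10)–(12).

**Step 5: the separated case.** Let $\epsilon\le\tau/2$. Write $v=v^*+t(\hat m-m)$, where $v^*=x+tm$ and $x\in\mathcal X$. Then $\rho=\|v^*\|\ge|t|\tau$, so every $\rho_k$ lies in $[\rho/2,3\rho/2]$.

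Let $\varphi$ be an orthonormal basis of the nonrandom space $\operatorname{span}\{\mathcal X,m\}$, and put
$$
\xi=\sum_{h\in\{a,\,\delta\dot fe\}}\Big\{|\mathbb P_Nh\varphi|+\frac{|\mathbb P_Nh(\hat m-m)|}{\tau}\Big\}
=O_p\Big(\sqrt{\frac qN}+\frac\epsilon\tau\sqrt{\frac KN}\Big).
$$
For both choices of $h$ we have $|\mathbb P_Nhv|\le\rho\xi$. By (10), $c\,\ell(\rho)\le J\le\rho\xi$. Since $\sqrt q\,\xi=o_p(1)$, it follows that $\rho\le C\xi$ w.h.p. Hence $J$ and $|\mathbb P_N\delta\dot fev|$ are at most $C\xi^2$.

Now (12), with $u=m-\hat m$, gives $R=O_p(\Delta+q/N)$. Assumption 4 implies $q/N=o(N^{-1/2})$. ∎

### B. Proofs of Theorem 4.2 and Corollary 1

#### B.1 The design

Let $q'$ equal $q$ or $1$. Take $O=(S,W)$, where $S$ is uniform on $\{1,\dots,q'\}$. Let $W$ and $e$ be fair signs, and let $\delta$ be Bernoulli$(1/2)$, all four variables being independent. Put $Y=\tau W+e$, and let $\mathcal X$ be spanned by the stratum indicators. The separation is $\tau$, and $|Y|\le2$.

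All predictors below lie in $\operatorname{span}\{\mathcal X,W\}$. The squares of an orthonormal basis of this space sum to $q'+1\le2q$, so Assumption 3 holds.

A *cell* $(k,s)$ consists of the units of fold $k$ in stratum $s$. Let $N_{ks}$ be its size, $n_{ks}$ its number of respondents, and $h[k,s]$ the sum of a variable $h$ over it. Put $\nu=N/(q'K)$. Assumption 4 gives $\nu/\log(q'K)\to\infty$. By Chernoff's bound, uniformly over cells, $N_{ks}=\nu\{1+o_p(1)\}$, and the number of respondents with each value of $W$ is $(\nu/4)\{1+o_p(1)\}$.

Let $d_s$ be the size of stratum $s$ divided by its number of respondents. Then $\max_s|d_s-2|=o_p(1)$. For a vector $z$, let $\tilde z$ be $z$ minus its respondent mean within each stratum. Since $\mathbb P_N\delta\tilde z=0$, we have $\mathbb P_N\tilde z=\mathbb P_Na\tilde z$.

In each example $\mathcal S=\operatorname{span}\{\mathcal X,z\}$ with $z=W+\gamma u$. Here $0<\gamma\le1$, $|u_i|\le1$, and $u$ is constant on cells. Define
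$$
V_u=\mathbb P_N\delta\tilde u^2,\qquad V=\mathbb P_N\delta\tilde z^2,\qquad t_0=\mathbb P_N\tilde z/V .
$$
The respondent means of $W$ in the cells are uniformly $o_p(1)$. Hence $V=\frac12+\gamma^2V_u+o_p(1)$, with $V_u\le\frac12+o_p(1)$.

Conditioning on $(S,\delta)$ gives $\mathbb P_N\tilde W=\mathbb P_N(1-\delta d_S)W=O_p(N^{-1/2})$. Also, $|\mathbb P_N\tilde u|\le2N^{-1}\sum_{k,s}|a[k,s]|=O_p(\nu^{-1/2})$. Thus
$$
t_0=\gamma\,\mathbb P_N\tilde u/V+O_p(N^{-1/2})=o_p(1). \tag{13}
$$

**Lemma B.1.** *In this design, w.h.p., $\omega_i=f(\lambda_{S_i}+t\tilde z_i)$, where $\max_s|\lambda_s-g(2)|=o_p(1)$ and $\dot ft=t_0\{1+o_p(1)\}$. Uniformly over respondents,*
$$
\omega_i-d_{S_i}=t_0\{\tilde z_i+o_p(1)\}. \tag{14}
$$
*If $\sqrt N\,\mathbb P_N\tilde u\to\infty$ in probability, then w.h.p.*
$$
R_1:=\mathbb P_N(\delta\omega-1)m\ge\tau\gamma\,\mathbb P_N\tilde u/3. \tag{15}
$$

*Proof.* For small $t$, choose $\lambda_s(t)$ so that the respondent mean of $f(\lambda_s+t\tilde z_i)$ in stratum $s$ is $d_s$. Since $|\tilde z_i|\le4$ and $f$ is increasing, there is a unique continuous solution, and $|\lambda_s(t)-g(d_s)|\le4|t|$.

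Expanding $f$ and averaging over the respondents of the stratum gives $\lambda_s(t)-g(d_s)=O(t^2)$. Therefore, uniformly,
$$
f\{\lambda_s(t)+t\tilde z_i\}-d_s=t\{\dot f\tilde z_i+o_p(1)+O(|t|)\}.
$$
The remaining constraint, $\mathbb P_N\delta(\omega-d_S)\tilde z=\mathbb P_N\tilde z$, becomes
$$
t\{\dot fV+o_p(1)+O(|t|)\}=t_0V .
$$
By the intermediate value theorem, w.h.p. it has a root between $0$ and $2t_0/\dot f$. This root satisfies $\dot ft=t_0\{1+o_p(1)\}$. The resulting weights are feasible and satisfy the Lagrange conditions, so they are optimal. This proves (14).

Both $z$ and $u-\tilde u\in\mathcal X$ are balanced. Using (14) and then (13),
$$
\begin{aligned}
R_1&=\tau\gamma\{\mathbb P_N\tilde u-\mathbb P_N\delta(\omega-d_S)\tilde u\}\\
&=\tau\gamma\big[\mathbb P_N\tilde u-t_0\{\gamma V_u+o_p(1)\}\big]
=\tau\gamma\,\mathbb P_N\tilde u\,\{(2V)^{-1}+o_p(1)\}.
\end{aligned}
$$
Since $V\le1+o_p(1)$, (15) follows. ∎

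We next define the statistics to be leaked. With $\operatorname{sgn}0=1$, put
$$
\sigma_{ks}=\operatorname{sgn}\{\nu-2n_{ks}+(\delta e)[k,s]\}.
$$
This depends only on the complete cases of the cell. Let $\sigma$ be the corresponding cell-constant vector.

**Lemma B.2.** *If $q'K\to\infty$, then w.h.p. $\mathbb P_Nh\tilde\sigma\ge c\,\nu^{-1/2}$ for both $h=a$ and $h=\delta e$, where $c>0$ is absolute.*

*Proof.* Replace the respondent mean of $\sigma$ in stratum $s$ by $K^{-1}\sum_l\sigma_{ls}$. This changes $\mathbb P_Nh\tilde\sigma$ by $o_p(1)N^{-1}\sum_{k,s}|h[k,s]|=o_p(\nu^{-1/2})$. It remains to consider
$$
Z=\frac1N\sum_s\sum_kh[k,s]\Big(\sigma_{ks}-\frac1K\sum_l\sigma_{ls}\Big).
$$

Condition on all stratum labels. The cells are then independent, and each $h[k,s]$ is centred. The contribution of stratum $s$ to $NZ$ has variance at most $4\sum_kN_{ks}$. Hence
$$
\operatorname{Var}(Z\mid S)\le\frac4N=o(1/\nu),\qquad E(Z\mid S)=\frac{1-1/K}{N}\sum_{k,s}E\{h[k,s]\,\sigma_{ks}\mid S\}.
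$$

Put $y_{ks}=(N_{ks}-\nu)/\sqrt\nu$. Then $\sigma_{ks}=\operatorname{sgn}\{(a+\delta e)[k,s]-\sqrt\nu\,y_{ks}\}$. The variables $a$ and $\delta e$ are uncorrelated, with variances $1$ and $1/2$. The central limit theorem and uniform integrability give
$$
E\{h[k,s]\,\sigma_{ks}\mid S\}=\sqrt\nu\,\{c_h\exp(-y_{ks}^2/3)+o_p(1)\}
$$
uniformly over cells. Here $c_h=\frac23\operatorname{Var}(h)\,E|Z_0|>0$, with $Z_0$ centred normal of variance $3/2$. Uniformity in the threshold follows by passing to subsequences of thresholds that converge in $[-\infty,\infty]$.

Finally, $\sum_{k,s}y_{ks}^2$ is a sum of $K$ independent Pearson statistics for equiprobable categories. It has mean $K(q'-1)$ and variance at most $2K(q'-1)$. The average of the $y_{ks}^2$ is thus at most $2$ w.h.p. By Jensen's inequality, the average of $\exp(-y_{ks}^2/3)$ is then at least $\exp(-2/3)$. Since $q'K\sqrt\nu/N=\nu^{-1/2}$, Chebyshev's inequality completes the proof. ∎

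#### B.2 The three learners

Write $R=R_1+R_2$, with $R_2=\mathbb P_N\delta(\omega-2)e$. We use one further bound. If a possibly random vector $b$ satisfies $\max_i|b_i|=o_p(1)$ and is constant among respondents with the same cell and the same $W$, then
$$
\mathbb P_N\delta eb=o_p(\nu^{-1/2}). \tag{16}
$$
Indeed, the absolute sums of $\delta e$ over these $2q'K$ groups total $O_p(q'K\sqrt\nu)$.

Because $\liminf\sqrt N\Delta>0$, terms of order $o_p(N^{-1/2})$ are negligible relative to $\Delta$.

**Case I: $\epsilon>\tau$.** Take $q'=q$ and
$$
\hat m^{(k)}(S,W)=\frac{\epsilon-\tau}K\Big(W-\sum_{l\ne k}\sigma_{lS}\Big).
$$
Then $\sup|\hat m^{(k)}-m|\le\epsilon$. By Lemma 3.1, we may take $z=W+\sigma$. Lemma B.2, (13) and (15) give $t_0\ge c\nu^{-1/2}$ and $R_1\ge c\tau\nu^{-1/2}$ w.h.p. By (14) and (16),
$$
R_2=\mathbb P_N\delta(d_S-2)e+t_0\{\mathbb P_N\delta e\tilde\sigma+\mathbb P_N\delta e\tilde W+o_p(\nu^{-1/2})\}.
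$$
Conditioning on $(S,W,\delta)$ shows that the first term is $o_p(N^{-1/2})$. It also shows that $\mathbb P_N\delta e\tilde W=O_p(N^{-1/2})=o_p(\nu^{-1/2})$. Lemma B.2 now gives, w.h.p.,
$$
R\ge c(\tau\nu^{-1/2}+\nu^{-1})-o_p(N^{-1/2})=c\Delta-o_p(N^{-1/2}).
$$

Now let $\epsilon\le\tau/2$, and put $\gamma=\epsilon/\tau$. We have $\Delta\le\Delta_1+\Delta_2$, where
$$
\Delta_1=\epsilon\sqrt{q/N},\qquad \Delta_2=\epsilon\sqrt{K/N}+\gamma^2K/N .
$$
For each $N$ we choose the learner according to the larger term, and we argue along the two subsequences.

**Case II: $\Delta_1\ge\Delta_2$.** Here $q\ge K$, so $q\to\infty$. Take $q'=q$ and $K_1=\lfloor K/2\rfloor$, and put
$$
\chi_s=\operatorname{sgn}\sum_{l>K_1}(\nu-2n_{ls}),\qquad u_{ks}=-\chi_s\mathbf 1\{k\le K_1\},\qquad\hat m^{(k)}=\tau W+\epsilon u_{kS}.
$$
This learner is cross-fitted, its error is at most $\epsilon$, and $z=W+\gamma u$.

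Let $A_s=\sum_{l\le K_1}a[l,s]$ and $B_s=\sum_{l>K_1}a[l,s]$. Independence of the folds gives $N^{-1}\sum_sA_s\chi_s=O_p(N^{-1/2})$. Also, $N^{-1}\sum_s(|A_s|+|B_s|)=O_p(\sqrt{q/N})$. The respondent mean of $u$ in stratum $s$ is $-\chi_s\{K_1/K+o_p(1)\}$, uniformly in $s$. Consequently,
$$
\mathbb P_N\tilde u=\mathbb P_Na\tilde u=\frac{K_1}{K}\,\frac1N\sum_sB_s\chi_s+o_p\big(\sqrt{q/N}\big).
$$

Put $\nu'=(K-K_1)\nu\ge N/(2q)$ and $y_s=(\sum_{l>K_1}N_{ls}-\nu')/\sqrt{\nu'}$. Then $\chi_s=\operatorname{sgn}(B_s-\sqrt{\nu'}\,y_s)$. As in Lemma B.2,
$$
E(B_s\chi_s\mid S)=\sqrt{\nu'}\,\{c\exp(-y_s^2/2)+o_p(1)\}
$$
uniformly in $s$, and the average of the $y_s^2$ is at most $2$ w.h.p. The conditional variance of $N^{-1}\sum_sB_s\chi_s$ is at most $1/N$. Since $K_1/K\ge1/3$, we obtain $\mathbb P_N\tilde u\ge c\sqrt{q/N}$ w.h.p.

By (15), $R_1\ge c\Delta_1$ w.h.p. The weights do not involve $e$, and $\max_i|\omega_i-2|=o_p(1)$ over respondents. Hence $R_2=o_p(N^{-1/2})$.

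**Case III: $\Delta_2>\Delta_1$.** Here $K\to\infty$. Otherwise, along a subsequence, $K$ would be bounded and $q$ would diverge. Both terms of $\Delta_2$ would then be $o(\Delta)$, contradicting $\Delta_2\ge\Delta/2$.

Take $q'=1$, so that cells are folds and $\nu=n$. We use the parity strategy familiar from hat-guessing puzzles:
$$
\hat m^{(k)}=\tau W+\epsilon\prod_{l\ne k}\sigma_{l1}.
$$
The signs are independent and identically distributed, with mean tending to zero. Their product therefore equals $1$ with probability tending to $1/2$. On that event, the weights are those for $z=W+\gamma\sigma$, which we now analyse.

Lemma B.2 and (15) give $R_1\ge c\epsilon/\sqrt n$ w.h.p. By Lemma B.1 and the mean value theorem, for some $\lambda=g(2)+o_p(1)$,
$$
\omega_i=f(\lambda+tW_i)+t_0\gamma\{\sigma_i+o_p(1)\}.
$$
The error term is of the kind covered by (16). The first summand takes two values, both $2+o_p(1)$, so after subtracting $2$ it contributes $o_p(N^{-1/2})$ to $R_2$.

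Moreover, $\mathbb P_N\delta e\sigma=\mathbb P_N\delta e\tilde\sigma+O_p(N^{-1/2})$. This quantity is $O_p(n^{-1/2})$, and by Lemma B.2 it is at least $cn^{-1/2}$ w.h.p. With (13) and Lemma B.2 for $h=a$, we get $R_2\ge c\gamma^2/n-o_p(N^{-1/2})$ w.h.p. Thus $R\ge c\Delta_2-o_p(N^{-1/2})$ with probability at least $1/2-o(1)$.

In all three cases the entropy affects only the $o_p$ terms, so the constant is absolute. This proves Theorem 4.2. ∎

#### B.3 Proof of Corollary 1

Sufficiency follows from Theorem 4.1. For necessity, use the given $\tau$ in (a), and take $\tau=\epsilon/2$ in (b). If the stated condition fails, then $\sqrt N\Delta$ is bounded away from zero along a subsequence. Since $\epsilon\to0$, this forces $q+K\to\infty$ along that subsequence, and Theorem 4.2 applies. ∎

### C. Proof of Theorem 4.3

Let $\hat\beta$ be the full-sample version of (6), and put
$$
L_k=\frac N{\sqrt n}(\hat\beta-\hat\beta_{-k}),\qquad\Psi_k=\frac1{\sqrt n}\sum_{I_k}\psi_i .
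$$
Subtracting the estimating equations gives
$$
L_k=\Big(\frac1N\sum_{i\notin I_k}H_i\Big)^{-1}\Big\{(EH)\Psi_k-\frac1{\sqrt n}\sum_{I_k}H_i(\hat\beta-\beta)\Big\}.
$$
The matrix being inverted tends to $EH$ uniformly in $k$. The last term is uniformly $O_p(K^{-1/2})$. Hence $|L_k-\Psi_k|\le o_p(1)(1+|\Psi_k|)$ uniformly in $k$. Hoeffding's inequality then gives $\max_k|L_k|=O_p(\sqrt{\log K})$.

Set $z_i=x_i^\top L_k$ for $i\in I_k$. Since $x^\top\hat\beta\in\mathcal X$, we have $\mathcal S=\operatorname{span}\{\mathcal X,z\}$. For any fixed bounded function $F$ of one unit's data, in probability,
$$
\mathbb P_NFz\to0,\qquad\mathbb P_NFz^2\to E(Fw), \tag{17}
$$
$$
\sqrt n\,\mathbb P_NFz\to E(Fx^\top\psi)\qquad\text{if }E(Fx)=0. \tag{18}
$$
To verify these limits, replace $L_k$ by $\Psi_k$, which changes each left side by $o_p(1)$. Each is then an average of $K$ independent fold statistics with bounded variance. Their means are, respectively, $O(n^{-1/2})$, $E(Fw)+o(1)$ and $E(Fx^\top\psi)$. Chebyshev's inequality gives the limits.

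Let $\varphi$ be an orthonormal basis of $\mathcal X$, and let $s=(\varphi^\top,z)^\top$. The calibration equations for the multiplier $\lambda$ are
$$
\mathbb P_N\delta\big[f\{g(d)+\lambda^\top s\}-d\big]s=\mathbb P_Nas .
$$
Their left side is the gradient of a convex function. We have $\max_i|s_i|=o_p(\sqrt n)$. By (17), on each ball $|\lambda|\le M/\sqrt n$, the Jacobian therefore converges uniformly to the positive definite matrix
$$
\operatorname{diag}\{E(\delta\dot f\varphi\varphi^\top),\ \kappa_3\}.
$$
By (18) and $K\to\infty$, $\sqrt n\,\mathbb P_Nas\to(0,\kappa_1)$. For large $M$, the associated convex problem thus has an interior minimizer in the ball w.h.p. It solves the calibration equations and satisfies $\sqrt n\,\lambda\to(0,\kappa_1/\kappa_3)$.

Put $v=\lambda^\top s$, so that $\max_i|v_i|=o_p(1)$ and $\mathbb P_Nv^2=O_p(1/n)$. Since $x^*$ is balanced,
$$
\hat\theta-\mathbb P_N(x^*+\delta dr)=\mathbb P_N\delta(\omega-d)r=\mathbb P_N\delta\dot frv+\tfrac12\mathbb P_N\delta\ddot frv^2+o_p(1/n).
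$$
By the definition of $r$, we have $\mathbb P_N\delta\dot fr\varphi=O_p(N^{-1/2})$, and (18) applies with $F=\delta\dot fr$. Thus $n\,\mathbb P_N\delta\dot frv\to\kappa_1\kappa_2/\kappa_3$. By (17), $n\,\mathbb P_N\delta\ddot frv^2\to\kappa_1^2\kappa_4/\kappa_3^2$. Since $1/n=K/N$, the theorem follows. ∎

### D. Proof of Theorem 5.1

Append $\zeta$ to $O$ and adjoin it to every $\mathcal V_k$. It is orthogonal to all functions of the original covariates, so Assumption 3 holds with $C_0+1$. Steps 1–4 of Section A apply to the new calibration space.

In Step 5, write $v=v^*+t(\hat m-m)$ with $v^*=x+t(m+\eta\zeta)$. Then $\|v^*\|\ge|t|\eta$ and $\epsilon\le\eta/2$. The same argument applies with $\eta$ in place of $\tau$. It bounds $J$ and $|\mathbb P_N\delta\dot fev|$ by $C\xi^2$, where
$$
\xi=O_p\Big(\sqrt{q/N}+(\epsilon/\eta)\sqrt{K/N}\Big).
$$

Use (12) with $u=m-\hat m-\eta\zeta$ and $b=3\eta/2$. Here $\mathbb P_Nau=O_p(\epsilon\sqrt{K/N}+\eta/\sqrt N)$. Therefore
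$$
\sqrt N\,R=O_p\Big(\epsilon\sqrt K+\eta\sqrt q+\frac q{\sqrt N}+\frac{\epsilon^2K}{\eta^2\sqrt N}\Big).
$$
We have $\eta^2q\le4\epsilon^2q+q/\sqrt N$ and $\eta^2\sqrt N\ge1$. All four terms tend to zero, by Assumption 4 and $\epsilon^2(q+K)\to0$. ∎

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21** C1–C68.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Guo, Y., Coey, D., Konutgan, M., Li, W., Schoener, C. and Goldman, M. (2021). Machine learning for variance reduction in online experiments. *Adv. Neural Inf. Process. Syst.* **34**.

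Höfling, H. and Tibshirani, R. (2008). A study of pre-validation. *Ann. Appl. Stat.* **2** 643–664.

Kwon, Y., Kim, J. K. and Qiu, Y. (2025). Debiased calibration estimation using generalized entropy in survey sampling. *J. Amer. Statist. Assoc.*; arXiv:2404.01076.

Lee, S. Y. and Kim, J. K. (2026). MEC: Machine-learning-assisted generalized entropy calibration for semi-supervised mean estimation. arXiv:2604.05446.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

Pervin, M. M., Wang, H. and Kim, J. K. (2026). A calibration framework for inference with partially observed data. arXiv:2602.19203.

Prokhorenkova, L., Gusev, G., Vorobev, A., Dorogush, A. V. and Gulin, A. (2018). CatBoost: Unbiased boosting with categorical features. *Adv. Neural Inf. Process. Syst.* **31**.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

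van der Laan, L. and van der Laan, M. (2026). Calibeating prediction-powered inference. arXiv:2604.21260.

Velez, A. (2024). On the asymptotic properties of debiased machine learning estimators. arXiv:2411.01864.

Wu, C. and Sitter, R. R. (2001). A model-calibration approach to using complete auxiliary information from survey data. *J. Amer. Statist. Assoc.* **96** 185–193.
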